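# Conditional validity for finite populations: a short proof from two copies of the outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a parameter describes particular units with known attributes, its confidence interval should have the right coverage given those attributes. Jin and Rothenhäusler (2024) proved that suitable normal intervals have this property asymptotically, both for the sampled units and for new units under covariate shift. Their proof develops a conditional central limit theorem and then carries each approximation through the conditioning.

We give a proof that uses no conditional limit theory. Following a device of Hoeffding, we draw the outcomes twice for the same attributes. The paired residuals are i.i.d. with uncorrelated coordinates, so the ordinary central limit theorem gives the mean and variance of the conditional coverage. This argument needs only second moments. Together with one remainder bound, it yields all three theorems in the main text of their paper.

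## 1 Introduction

An interval can be accurate on average over populations and still be unreliable for the population one actually has. Consider a school district that evaluates a tutoring programme. The ages and earlier grades of its pupils are known, and the district wants an error rate that applies to pupils with exactly these attributes.

Jin and Rothenhäusler (2024), henceforth JR, study two forms of this problem. In *inference for the population at hand*, the target describes the pupils whose outcomes were measured. In *transductive inference*, it describes a new cohort for which only attributes are available, possibly from a shifted distribution. JR's basic result is their Theorem 3.4, on asymptotic conditional validity in the first setting. Their Theorems 3.8 and 3.12 extend it to the second.

Each theorem says that a random variable, the conditional coverage $p_n$, converges in probability to $1-\alpha$. It is enough to find two moments of $p_n$. Imagine running the study twice, independently given the same attributes. Then

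$$
E(p_n)=\operatorname{pr}(\text{the first interval covers}),\qquad
E(p_n^2)=\operatorname{pr}(\text{both intervals cover}).
$$

Both probabilities are unconditional. To first order, the two estimation errors form an average of i.i.d. pairs with uncorrelated coordinates, so they are asymptotically independent normal variables. The two moments therefore tend to $1-\alpha$ and $(1-\alpha)^2$, and the variance of $p_n$ vanishes.

In this paper we turn this observation into a complete proof. JR's Theorem 3.4 is obtained as stated, with its fourth-moment assumption removed. Their Theorems 3.8 and 3.12 are also obtained under second moments. For these two, we make explicit three conditions that JR's proofs use but their printed statements omit. Section 4 shows that the statements are false if any of the three is dropped.

## 2 Inferential targets

### 2.1 Conditional parameters

Let $(D_i,Z_i)$, $i\le n$, be i.i.d. from $\mathbb P$, where $D_i$ is the observation and $Z_i$ holds the attributes. As in JR's theorems, the parameter is scalar. Given a score $s$, the super-population parameter $\theta_0$ and the conditional parameter $\theta_n^{\rm cond}$ are the solutions, assumed unique, of

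$$
E\{s(D,\theta)\}=0\qquad\text{and}\qquad \sum_{i=1}^nE\{s(D_i,\theta)\mid Z_i\}=0 .
$$

For transductive inference there is a second, independent i.i.d. sample $(D_j^{\rm new},Z_j^{\rm new})$, $j\le m$, from $\mathbb Q$, of which only the attributes are observed. The same two equations under $\mathbb Q$ define $\theta_0^{\rm new}$ and $\theta_m^{\rm cond,new}$.

We write $\mathbb Pf$ and $\mathbb Qf$ for integrals, $\mathbb P_nf$ and $\mathbb Q_mf$ for averages over the two samples, and $\|\cdot\|_{\mathbb P}$ and $\|\cdot\|_{\mathbb Q}$ for the $L_2$ norms. An estimated function is held fixed inside an integral or norm. Limits are taken as $n\to\infty$, with $m$ depending on $n$. We fix $\alpha\in(0,1)$ and let $q$ be the $1-\alpha/2$ quantile of $N(0,1)$.

### 2.2 Related work

The theorems below are JR's, and both tools used to prove them have a history.

*Conditional parameters.* Abadie et al. (2014) obtain marginal coverage for these targets, and JR upgrade it to conditional coverage. JR expand a product of conditional characteristic functions and control it by strong laws for second, third and fourth conditional moments. Two $\varepsilon$-sandwich arguments then absorb the linearization error and the estimated variance. Along the way they obtain almost sure convergence for the leading sum, which their theorems do not require and which we do not reprove. Shirota (2026) studies a related guarantee in which the responses are also held fixed.

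*Conditional limit theorems.* Niu et al. (2024, Appendix B) supply a conditional central limit theorem, law of large numbers and Slutsky theorem. Citing these would shorten JR's proof by moving its work elsewhere. The most economical standard alternative is to apply the Lindeberg–Feller theorem given the attributes, as in van der Vaart and Wellner (1996, Section 2.9) or Bai et al. (2023). That route also needs only second moments. It requires the triangular-array theorem, a law of large numbers for the conditional variances, a truncation argument for the Lindeberg condition, and a passage of the remainders through the conditioning. Our proof uses the i.i.d. central limit theorem instead, and replaces the other three steps by one covariance calculation for the doubled sample.

*Two conditionally independent copies.* Hoeffding (1952) introduced this device for permutation tests. General versions are given by Dümbgen and Del Conte-Zerial (2013, Lemma 4.1) and by Bücher and Kojadinovic (2019), and these are the closest earlier works in method. Bolthausen and Sznitman (2002) use a similar doubling for random walks in random environment. Our contribution is to observe that in JR's problem the doubled sample is again i.i.d., so that Hoeffding's condition is immediate. We know of no earlier proof of JR's theorems along these lines. The argument is written out in full and invokes none of these results.

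*Estimated nuisance functions.* JR's transductive estimator has the augmented weighting form of Robins et al. (1994). Our remainder bound, Lemma A.2, is a condensed version of the calculation in JR and in Chernozhukov et al. (2018). We claim no new idea there.

## 3 Conditional inference

### 3.1 Conditional coverage for linear statistics

Every conditional statement in this paper comes from the following proposition. Its proof is in Section A.1.

**Proposition 3.1.** *Let $(\zeta_i,Z_i)$ be i.i.d., with $\zeta_i$ real, $E(\zeta_i\mid Z_i)=0$ and $E(\zeta_i^2)=\tau^2$ for some $\tau\in(0,\infty)$. Let $\mathcal F_n=\sigma(Z_{1:n},U_n)$, where $U_n$ is independent of $(\zeta_i,Z_i)_{i\le n}$. If real random variables $\Delta_n$ and $\hat\tau$ satisfy*

$$
\Delta_n=\frac1n\sum_{i=1}^n\zeta_i+o_P(n^{-1/2}),\qquad \hat\tau=\tau+o_P(1),
$$

*then $p_n=\operatorname{pr}(|\Delta_n|\le q\hat\tau/\sqrt n\mid\mathcal F_n)$ converges to $1-\alpha$ in $L_2$, and hence in probability.*

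The $o_P$ terms are unconditional. They may depend on the data, and on any further randomness, in an arbitrary way.

### 3.2 The population at hand

Let $\phi(D)$ have mean zero and finite variance, and put $\varphi(Z)=E\{\phi(D)\mid Z\}$ and $\sigma=\|\phi-\varphi\|_{\mathbb P}$. The following is JR's Assumption 3.2.

**Assumption 3.2.** The estimator $\hat\theta_n$ and the conditional parameter satisfy

$$
\hat\theta_n-\theta_0=\mathbb P_n\phi+o_P(n^{-1/2}), \tag{1}
$$

$$
\theta_n^{\rm cond}-\theta_0=\mathbb P_n\varphi+o_P(n^{-1/2}). \tag{2}
$$

**Theorem 3.3** (Asymptotic conditional validity; JR, Theorem 3.4). *Under Assumption 3.2, if $\hat\sigma\to\sigma>0$ in probability, then*

$$
\operatorname{pr}\Big(\big|\hat\theta_n-\theta_n^{\rm cond}\big|\le q\hat\sigma/\sqrt n\;\Big|\;Z_{1:n}\Big)\to1-\alpha\quad\text{in probability.}
$$

JR assume in addition that $E\{\phi(D)^4\}<\infty$. The proof is in Section A.2.

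### 3.3 Transductive inference within one super-population

Suppose $\mathbb Q=\mathbb P$. Split the source sample, independently of the data, into two folds of equal size. Let $\hat\varphi^{(k)}$ be an estimate of $\varphi$ computed from fold $k$, and let $\mathbb P^{(-k)}$ denote the average over the other fold. JR's cross-fitted estimator is

$$
\hat\theta_{m,n}^{\rm trans}=\hat\theta_n+\frac12\sum_{k=1}^2\big\{\mathbb Q_m\hat\varphi^{(k)}-\mathbb P^{(-k)}\hat\varphi^{(k)}\big\}. \tag{3}
$$

**Theorem 3.4** (JR, Theorem 3.8). *Suppose that (1) holds, that $\theta_m^{\rm cond,new}-\theta_0=\mathbb Q_m\varphi+o_P(m^{-1/2})$, and that $m\ge\epsilon n$ for a fixed $\epsilon>0$. If $\max_k\|\hat\varphi^{(k)}-\varphi\|_{\mathbb P}\to0$ and $\hat\sigma\to\sigma>0$ in probability, then the estimator (3) satisfies*

$$
\operatorname{pr}\Big(\big|\hat\theta_{m,n}^{\rm trans}-\theta_m^{\rm cond,new}\big|\le q\hat\sigma/\sqrt n\;\Big|\;Z_{1:n},Z_{1:m}^{\rm new}\Big)\to1-\alpha\quad\text{in probability.}
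$$

The conditions $m\ge\epsilon n$ and $\sigma>0$ are absent from JR's statement, but appear in the supplementary theorem from which they deduce it. The proof is in Section A.3.

### 3.4 Transductive inference under covariate shift

Now suppose $d\mathbb Q/d\mathbb P=w(Z)$, so that the two populations share a conditional law of $D$ given $Z$. Let $\psi$ be the influence function for the new population. JR take $\psi=-\{\mathbb Q\dot s(\cdot,\theta_0^{\rm new})\}^{-1}s(\cdot,\theta_0^{\rm new})$, with $\dot s=\partial s/\partial\theta$, but this form plays no role here. Using the shared conditional law, put

$$
\eta(Z)=E\{\psi(D)\mid Z\},\qquad \sigma_{\rm shift}=\|w(\psi-\eta)\|_{\mathbb P}.
$$

Let $\hat w$ and $\hat\eta$ estimate $w$ and $\eta$, and let $\hat\theta_n^{\rm trans}$ solve $\mathbb P_n\{\hat w\,s(\cdot,\theta)\}=0$. JR's estimator in this setting is

$$
\hat\theta_{m,n}^{\rm trans}=\hat\theta_n^{\rm trans}-\mathbb P_n(\hat w\hat\eta)+\mathbb Q_m\hat\eta. \tag{4}
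$$

**Assumption 3.5.** The following expansions hold:

$$
\hat\theta_n^{\rm trans}-\theta_0^{\rm new}=\mathbb P_n(\hat w\psi)+o_P(n^{-1/2}),\qquad
\theta_m^{\rm cond,new}-\theta_0^{\rm new}=\mathbb Q_m\eta+o_P(m^{-1/2}).
$$

**Assumption 3.6.** We have $m\ge\epsilon n$ for a fixed $\epsilon\in(0,1]$. The pair $(\hat w,\hat\eta)$ is trained on data independent of the two samples, and $r_n=o_P(1)$, where

$$
r_n=\|(\hat w-w)(\psi-\eta)\|_{\mathbb P}+\|w(\hat\eta-\eta)\|_{\mathbb P}+\|\hat\eta-\eta\|_{\mathbb Q}+\sqrt n\,\|\hat w-w\|_{\mathbb P}\|\hat\eta-\eta\|_{\mathbb P}.
$$

**Theorem 3.7** (JR, Theorem 3.12). *Under Assumptions 3.5 and 3.6, if $\hat\sigma_{\rm shift}\to\sigma_{\rm shift}\in(0,\infty)$ in probability, then the estimator (4) satisfies*

$$
\operatorname{pr}\Big(\big|\hat\theta_{m,n}^{\rm trans}-\theta_m^{\rm cond,new}\big|\le q\hat\sigma_{\rm shift}/\sqrt n\;\Big|\;Z_{1:n},Z_{1:m}^{\rm new}\Big)\to1-\alpha\quad\text{in probability.}
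$$

The proof is in Section A.3.

**Remark 3.8** (Comparison of hypotheses). JR assume the two expansions, the bound on $m$, independent training data, and the convergence of the last three terms of $r_n$. Their condition $\mathbb P(w^4\psi^4)<\infty$ gives $\sigma_{\rm shift}\le\|w\psi\|_{\mathbb P}<\infty$.

For the first term of $r_n$, JR assume $\sup_z|\hat w(z)-w(z)|=o_P(1)$, and their proof also uses $\|\psi-\eta\|_{\mathbb P}<\infty$. These two conditions imply ours, since the first term is at most the product of the two quantities. The finiteness condition follows from their moment condition when $w$ is bounded away from zero, and it is not needed when $\hat w=w$.

Finally, JR's passage from a normal limit to coverage uses $\sigma_{\rm shift}>0$. Theorem 3.7 therefore contains their result with these two tacit conditions restored.

## 4 Examples

Each example satisfies the printed hypotheses of JR's Theorem 3.8 or 3.12, violates one of the conditions we have made explicit, and fails the conclusion. Conditional coverage is bounded, so it suffices to show that marginal coverage does not tend to $1-\alpha$. Throughout, $s(d,\theta)=d-\theta$ and $E(D\mid Z)=0$. Thus all the parameters equal zero, $\phi(d)=\psi(d)=d$ and $\varphi=\eta=0$. We take $\hat\theta_n$ to be the sample mean.

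**Example 4.1** (Zero variance). Let $D\equiv0$ and $\hat w=w=1$, and set the regression and variance estimates to zero. In both theorems the interval is $\{0\}$, and its coverage is one.

**Example 4.2** (A small new sample). Let $D$ and $Z$ be independent standard normal variables. Take $\hat\sigma=\sigma=1$, $m=\lfloor\sqrt n\rfloor$ and $\hat\varphi^{(k)}(z)=(m/n)^{1/2}z$, which tends to $\varphi$ in $L_2$. For the estimator (3), $\sqrt n\,\hat\theta_{m,n}^{\rm trans}$ is exactly $N(0,2+m/n)$. The coverage tends to $\operatorname{pr}\{|N(0,2)|\le q\}<1-\alpha$.

**Example 4.3** (Heavy tails outside the target population). Let $Z$ be Bernoulli$(1/2)$ and $w(z)=2z$. Given $Z=1$, let $D$ be standard normal. Given $Z=0$, let $D$ have the stable law with characteristic function $\exp(-|t|^{3/2})$, which has mean zero and infinite variance. Take

$$
\hat w(z)=2z+n^{-1/6}(1-z),\qquad\hat\eta=0,\qquad\hat\sigma_{\rm shift}=\sigma_{\rm shift}=\sqrt2 .
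$$

Then $\sup_z|\hat w(z)-w(z)|\to0$, $\hat\eta=\eta$ and $\mathbb P(w^4\psi^4)=24$. The characteristic function of $\sqrt n\,\mathbb P_n(\hat w\psi)$ is

$$
\Big(\tfrac12e^{-2t^2/n}+\tfrac12e^{-|t|^{3/2}/n}\Big)^n\to\exp\big(-t^2-\tfrac12|t|^{3/2}\big).
$$

The limit is the law of $\sqrt2\,G+L$, where $G$ is standard normal and $L$ is an independent nondegenerate stable variable.

Here $\hat\theta_{m,n}^{\rm trans}=\hat\theta_n^{\rm trans}=\mathbb P_n(\hat w\psi)/\mathbb P_n\hat w$, and $\mathbb P_n\hat w\to1$ in probability. Hence Assumption 3.5 holds, and the coverage tends to $\operatorname{pr}(|G+L/\sqrt2|\le q)$. This is below $1-\alpha$, because every nonzero shift lowers the normal probability of a centred interval.

## References

Abadie, A., Imbens, G. W., and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *Journal of the American Statistical Association*, 109:1601–1614.

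Bai, Y., Jiang, L., Romano, J. P., Shaikh, A. M., and Zhang, Y. (2023). Covariate adjustment in experiments with matched pairs. arXiv:2302.04380.

Bolthausen, E. and Sznitman, A.-S. (2002). On the static and dynamic points of view for certain random walks in random environment. *Methods and Applications of Analysis*, 9(3).

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability*, 32. arXiv:1706.01031.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Dümbgen, L. and Del Conte-Zerial, P. (2013). On low-dimensional projections of high-dimensional distributions. *IMS Collections*, 9. arXiv:1107.0417.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23:169–192.

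Jin, Y. and Rothenhäusler, D. (2024). Tailored inference for finite populations: conditional validity and transfer across distributions. *Biometrika*, doi:10.1093/biomet/asad022. Statement numbers refer to arXiv:2104.04565, version of March 2023.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer.

Niu, Z., Chakraborty, A., Dukes, O., and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Annals of Statistics*, 52. arXiv:2211.14698.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Shirota, S. (2026). Conditional validity of prediction-powered inference for spatially dependent finite populations. arXiv:2608.10356.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

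van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

---

# Supplementary material

## A Proofs for main results

Apart from elementary inequalities and bounded convergence, the proofs use only the three textbook facts stated in Section B.

### A.1 Proof of Proposition 3.1

Put $S_n=n^{-1/2}\sum_i\zeta_i$ and $T_n=\sqrt n\,|\Delta_n|-q\hat\tau$. Then $p_n=\operatorname{pr}(T_n\le0\mid\mathcal F_n)$, and by hypothesis

$$
T_n=|S_n|-q\tau+o_P(1). \tag{5}
$$

Given $\mathcal F_n$, draw an independent copy $(T_n',\zeta_1',\dots,\zeta_n')$ of the real vector $(T_n,\zeta_1,\dots,\zeta_n)$ (Fact B.1), and put $S_n'=n^{-1/2}\sum_i\zeta_i'$. The two vectors have the same law, so (5) also holds for $T_n'$ and $S_n'$.

Let $K_z$ be the law of $\zeta_1$ given $Z_1=z$. Given $\mathcal F_n$, the pairs $(\zeta_i,\zeta_i')$ are independent with laws $K_{Z_i}\otimes K_{Z_i}$. Since the $Z_i$ are i.i.d., the pairs are unconditionally i.i.d., with a law that does not depend on $n$. Each coordinate has mean zero and variance $\tau^2$, and

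$$
E(\zeta_i\zeta_i')=E\big[\{E(\zeta_i\mid Z_i)\}^2\big]=0. \tag{6}
$$

By the central limit theorem (Fact B.2), $(S_n,S_n')$ converges in distribution to $\tau(G,G')$, where $G$ and $G'$ are independent standard normal variables. By (5) and Fact B.3, $(T_n,T_n')$ converges in distribution to $\tau(|G|-q,\,|G'|-q)$. This limit has a density, so

$$
E(p_n)=\operatorname{pr}(T_n\le0)\to1-\alpha,\qquad
E(p_n^2)=\operatorname{pr}(T_n\le0,\,T_n'\le0)\to(1-\alpha)^2 .
$$

Therefore $E[\{p_n-(1-\alpha)\}^2]\to0$. ∎

**Remark A.1** (Conditional versus marginal inference). The same calculation explains why super-population intervals can fail conditionally. Suppose only that $E(\zeta_i)=0$. The covariance in (6) is then $\rho\tau^2$, where $\rho=\operatorname{Var}\{E(\zeta_i\mid Z_i)\}/\tau^2$. The proof gives $E(p_n)\to E\{g(G')\}=1-\alpha$ and $\operatorname{Var}(p_n)\to\operatorname{Var}\{g(G')\}$, where

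$$
g(u)=\operatorname{pr}\big(|\sqrt\rho\,u+\sqrt{1-\rho}\,G|\le q\big).
$$

If $\rho>0$, then $g(u)\to0$ as $|u|\to\infty$, so the limiting variance is positive. Thus $p_n\to1-\alpha$ in probability if and only if $E(\zeta_i\mid Z_i)=0$.

### A.2 Proof of Theorem 3.3

Subtracting (2) from (1) gives

$$
\hat\theta_n-\theta_n^{\rm cond}=\mathbb P_n(\phi-\varphi)+o_P(n^{-1/2}).
$$

Apply Proposition 3.1 with $\zeta_i=\phi(D_i)-\varphi(Z_i)$, $\hat\tau=\hat\sigma$ and $U_n$ constant. ∎

### A.3 Proofs of Theorems 3.4 and 3.7

One bound removes the estimated functions from both theorems.

**Lemma A.2.** *Under Assumption 3.6,*

$$
\mathbb P_n\{\hat w(\psi-\hat\eta)\}+\mathbb Q_m(\hat\eta-\eta)=\mathbb P_n\{w(\psi-\eta)\}+o_P(n^{-1/2}).
$$

*Proof.* Write $a=\hat w-w$, $b=\hat\eta-\eta$ and $\xi=\psi-\eta$, so that $\hat w(\psi-\hat\eta)=w\xi+(a\xi-wb)-ab$. Condition on the training data $\mathcal T$, and work on the event $r_n<\infty$. We have $\mathbb P(a\xi)=0$ because $E(\xi\mid Z)=0$, and $\mathbb P(wb)=\mathbb Qb$ because $w=d\mathbb Q/d\mathbb P$. The remainder in the lemma therefore equals

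$$
R=(\mathbb P_n-\mathbb P)(a\xi-wb)+(\mathbb Q_m-\mathbb Q)b-\mathbb P_n(ab).
$$

Bound the two centred averages by their standard deviations, and the last term by the Cauchy–Schwarz inequality:

$$
\sqrt n\,E(|R|\mid\mathcal T)\le\|a\xi-wb\|_{\mathbb P}+\sqrt{n/m}\,\|b\|_{\mathbb Q}+\sqrt n\,\|a\|_{\mathbb P}\|b\|_{\mathbb P}\le r_n/\sqrt\epsilon .
$$

For each $\delta>0$, Markov's inequality and bounded convergence now give

$$
\operatorname{pr}(\sqrt n\,|R|>\delta)\le E\big[\min\{1,\,r_n/(\delta\sqrt\epsilon)\}\big]\to0 .\qquad∎
$$

*Proof of Theorem 3.4.* The split is independent of the data, so we may treat it as fixed. Since $\mathbb P_n=\frac12\sum_k\mathbb P^{(-k)}$ and $m\ge\epsilon n$, the two expansions and (3) give

$$
\hat\theta_{m,n}^{\rm trans}-\theta_m^{\rm cond,new}
=\frac12\sum_{k=1}^2\Big[\mathbb P^{(-k)}(\phi-\hat\varphi^{(k)})+\mathbb Q_m(\hat\varphi^{(k)}-\varphi)\Big]+o_P(n^{-1/2}).
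$$

Apply Lemma A.2 to the $k$th bracket, with fold $k$ as training data, the other fold as source sample, $\hat w=w=1$ and $(\psi,\eta,\hat\eta)=(\phi,\varphi,\hat\varphi^{(k)})$. The quantity $r_n$ becomes $2\|\hat\varphi^{(k)}-\varphi\|_{\mathbb P}=o_P(1)$. Hence the right side equals $\mathbb P_n(\phi-\varphi)+o_P(n^{-1/2})$. Now apply Proposition 3.1 with $\zeta_i=\phi(D_i)-\varphi(Z_i)$, $\hat\tau=\hat\sigma$ and $U_n=Z_{1:m}^{\rm new}$. ∎

*Proof of Theorem 3.7.* By (4), Assumption 3.5 and $m\ge\epsilon n$,

$$
\hat\theta_{m,n}^{\rm trans}-\theta_m^{\rm cond,new}=\mathbb P_n\{\hat w(\psi-\hat\eta)\}+\mathbb Q_m(\hat\eta-\eta)+o_P(n^{-1/2}).
$$

By Lemma A.2, this equals $\mathbb P_n\{w(\psi-\eta)\}+o_P(n^{-1/2})$. Apply Proposition 3.1 with $\zeta_i=w(Z_i)\{\psi(D_i)-\eta(Z_i)\}$, $\hat\tau=\hat\sigma_{\rm shift}$ and $U_n=Z_{1:m}^{\rm new}$. ∎

## B Auxiliary results

**Fact B.1** (Conditional copies). A random vector $V\in\mathbb R^k$ has a regular conditional distribution $\mu(\omega,\cdot)$ given any sub-$\sigma$-field $\mathcal F$ (Kallenberg, 2002, Theorem 6.3). Equip $\Omega\times\mathbb R^k$ with the measure $\operatorname{pr}(d\omega)\,\mu(\omega,dv)$, and let $V'$ be the second coordinate. Then $V$ and $V'$ are independent and identically distributed given $\mathcal F$. We copy only real vectors, so $D$ and $Z$ may take values in arbitrary measurable spaces.

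**Fact B.2** (Central limit theorem). If $X_1,X_2,\dots$ are i.i.d. in $\mathbb R^2$ with mean zero and finite covariance matrix $\Sigma$, then $n^{-1/2}\sum_{i\le n}X_i$ converges in distribution to $N(0,\Sigma)$ (van der Vaart, 1998, Example 2.18).

**Fact B.3** (Continuous mapping, Slutsky and portmanteau). If random vectors $X_n$ converge in distribution to $X$, the map $f$ is continuous, and $Y_n=f(X_n)+o_P(1)$, then $Y_n$ converges in distribution to $f(X)$. In particular, $\operatorname{pr}(Y_n\in B)\to\operatorname{pr}\{f(X)\in B\}$ for every Borel set $B$ with $\operatorname{pr}\{f(X)\in\partial B\}=0$ (van der Vaart, 1998, Lemma 2.2, Theorem 2.3 and Lemma 2.8).
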